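# Overestimating the lengthscale in robust Bayesian optimization: a sharp consistency threshold for the squared-exponential kernel and normal disturbances

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article considers Bayesian optimization of expected performance under normally distributed disturbances, when the squared-exponential kernel has a fixed but wrong lengthscale. Let $l$ be the lengthscale of the model, $l_0$ that of the objective and $\Theta$ the standard deviation of the disturbance, all isotropic, and let noisy samples be confined to a box. The opportunity cost is proved to converge to zero if $2\Theta^2(l_0^{-2}-l^{-2})<1$. If this quantity exceeds one, then for a Baire-generic objective in the reproducing kernel Hilbert space with lengthscale $l_0$, the returned solutions accumulate at every point of the box. Both statements hold for the exact or fixed-grid robust knowledge gradient in one dimension, for its randomly rediscretized version in any dimension, and for any acquisition function interleaved with a slowly vanishing fraction of uniform samples. Giving the value zero to disturbed solutions outside the box removes the threshold.

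**KEYWORDS:** Gaussian process; Bayesian optimization; robustness; knowledge gradient; model mismatch

## 1. Introduction

The problem studied is the search for a solution of an expensive black-box problem that performs well on average when its decision variables are disturbed. Le and Branke (2022) fit a Gaussian Process (GP) to the undisturbed function, average its posterior mean over the disturbance, and choose samples with the robust Knowledge Gradient (rKG). Their consistency theorem assumes that the GP is a correct model.

Their experiments give mixed evidence on what happens otherwise. On one test function, rKG is fairly insensitive to the lengthscale prior. On a problem with sharp peaks it performs poorly, which they attribute to model mismatch. This article asks how wrong the lengthscale can be before the robust optimum is lost.

The question has a feature that is absent from ordinary optimization. Samples are taken inside the input domain, but a normal disturbance can leave it. The estimate of robust performance therefore always contains an extrapolation. Its weight may be tiny, but the extrapolated values may be huge, and the balance of these two effects turns out to decide consistency.

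The contributions are as follows. They assume an isotropic squared-exponential kernel with fixed hyperparameters, isotropic normal disturbances, Gaussian output noise and a box-shaped domain.

- A sharp threshold is derived. Below it, the opportunity cost tends to zero. Above it, for a generic objective of the true lengthscale, solutions arbitrarily close to the worst one are returned infinitely often.
- The threshold is proved for exact and fixed-grid rKG in one dimension, and for rKG with a redrawn random discretization in any dimension. It also holds for any acquisition function if, for example, a fraction $1/\log n$ of the first $n$ samples is uniform.
- The 'Robustness with Reliability' objective of Le and Branke (2022), introduced to handle feasibility, is shown to be optimized consistently by these rules for every pair of lengthscales.

Section 2 reviews related work and Section 3 defines the problem. Section 4 describes the algorithms and states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in Appendices A–C.

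## 2. Literature review

The rKG acquisition function builds on methods for input uncertainty (Pearce and Branke 2017) and expensive integrands (Toscano-Palmerin and Frazier 2018). Consistency of the standard knowledge gradient was proved in great generality by Bect, Bachoc, and Ginsbourger (2019), and extended to two-stage problems by Buckingham, Couckuyt, and Branke (2024). These results assume that the objective is drawn from the GP used by the algorithm. Ungredda, Pearce, and Branke (2022) review discretizations of the knowledge gradient, including random ones.

Work on unknown hyperparameters mostly aims to repair the model. Berkenkamp, Schoellig, and Krause (2019) gradually enlarge the function class. Margraf *et al.* (2026) eliminate unsuitable models when optimizing conditional value at risk, and illustrate the failure of overly long lengthscales empirically. Kanagawa, Sriperumbudur, and Fukumizu (2020) and Wynne, Briol, and Girolami (2021) analyse misspecified Bayesian quadrature, for kernels of finite smoothness and integrals over the sampling domain.

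For the squared-exponential kernel, Yarotsky (2013a) shows that noise-free expected improvement can fail on infinitely differentiable functions. Yarotsky (2013b) proves that univariate interpolation converges on a bounded interval, at arbitrary nodes, for functions analytic in a large enough domain. Applied to the objectives studied here, that result imposes no condition on the lengthscale. Karvonen and Oates (2026) discuss how the posterior variance of this kernel vanishes even away from the data.

The closest precedent for the threshold is the analysis of Gauss–Hermite quadrature by Kuo and Woźniakowski (2012). That rule converges exponentially on the squared-exponential function space when the lengthscale exceeds the standard deviation of the integration measure. Its nodes are prescribed, noise-free and unbounded, whereas the samples here are adaptive, noisy and confined. The idea that noise limits extrapolation to an effective polynomial degree appears in Demanet and Townsend (2019). No sharp condition on the lengthscale for finding a robust optimum seems to be available.

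## 3. Problem definition

Let $X\subset\mathbb R^D$ be a compact box with non-empty interior. Sampling $f:\mathbb R^D\to\mathbb R$ at $x^i\in X$ gives $Y^i=f(x^i)+\epsilon^i$, with independent $\epsilon^i\sim\mathcal N(0,\sigma_\epsilon^2)$ and $\sigma_\epsilon>0$. Let $p$ be the density of the disturbance $\mathcal N(0,\Theta^2 I)$, with $\Theta>0$. The *robustness function* and the Opportunity Cost (OC) are

$$F(x)=P_xf:=\int_{\mathbb R^D}f(y)p(y-x)\,\mathrm dy,\qquad \mathrm{OC}(x)=\max_XF-F(x).\tag{1}$$

*Robustness with reliability* means that the integral defining $P_x$ is taken over $X$ only, both in (1) and in the algorithm.

Write $|\cdot|$ for the Euclidean norm. Let $\mathcal H_{l_0}$ be the reproducing kernel Hilbert space of $\exp(-|x-x'|^2/2l_0^2)$ on $\mathbb R^D$. The objective $f$ is either a member of $\mathcal H_{l_0}$ or a sample path of a centred GP whose covariance is a positive multiple of this kernel.

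## 4. Methodology

### 4.1. Gaussian process

The algorithm uses a GP with mean zero, noise variance $\sigma_\epsilon^2$ and kernel

$$\Sigma_0(x,x')=\alpha_0\exp(-|x-x'|^2/2l^2),$$

where $\alpha_0,l>0$ stay fixed. Let $\mu^n$ and $\Sigma^n$ be its posterior mean and covariance after $n$ samples. The robust mean and the returned solution are

$$M^n(x)=P_x\mu^n,\qquad x_r^n\in\arg\max_{x\in X}M^n(x).$$

### 4.2. Robust knowledge gradient

According to the model, a sample at $y$ changes $M^n(x)$ by $Z\tilde\Sigma^n(x,y)$, where $Z\sim\mathcal N(0,1)$ and

$$\tilde\Sigma^n(x,y)=\frac{P_x\Sigma^n(\cdot,y)}{\sqrt{\Sigma^n(y,y)+\sigma_\epsilon^2}}.$$

Given a compact set $A_n\subset X$ with at least two points, rKG samples at a maximizer over $y\in X$ of

$$\mathrm{rKG}^n(y)=\mathbb E_Z\max_{x\in A_n}\{M^n(x)+Z\tilde\Sigma^n(x,y)\}-\max_{x\in A_n}M^n(x).\tag{2}$$

The choice $A_n=X$ gives exact rKG, and a finite $A_n$ gives a discretization. The set $A_n$ may depend on past data but not on $y$.

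### 4.3. Sampling rules

Four kinds of rule are considered. Each may start with a fixed number of arbitrary samples. All choices, including tie-breaking, are measurable functions of past data and independent random draws.

- **(S1)** $D=1$, and rKG is used with any sets $A_n$.
- **(S2)** $D$ is arbitrary, and rKG is used with $A_n$ consisting of a fixed number $n_X\ge2$ of points. These are drawn afresh at each iteration, either independently and uniformly or by Latin hypercube sampling.
- **(S3)** $D$ and the acquisition function are arbitrary. At preassigned iterations, which number $n^{1-o(1)}$ among the first $n$, the sample is drawn uniformly from $X$, independently of the past.
- **(S4)** $D=1$, and the rule is arbitrary subject to one condition. For each objective, the largest posterior standard deviation of $F'(x)$ over $x\in X$, as computed by the model, is almost surely $o(1/\log n)$.

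### 4.4. Consistency of the algorithm

Define

$$\Lambda=2\Theta^2\left(\frac1{l_0^2}-\frac1{l^2}\right).\tag{3}$$

**Theorem 4.1:** *In the setting above, let the samples follow one of (S1)–(S4).*

*(a) If $\Lambda<1$, then $\mathrm{OC}(x_r^n)\to0$ almost surely, for every $f\in\mathcal H_{l_0}$ and for almost every sample path with lengthscale $l_0$.*

*(b) If $\Lambda>1$, there is a dense $G_\delta$ set of $f\in\mathcal H_{l_0}$, depending on the rule, for which almost surely every point of $X$ is an accumulation point of $(x_r^n)$. For these $f$,*

$$\limsup_{n\to\infty}\mathrm{OC}(x_r^n)=\max_XF-\min_XF>0\quad\text{almost surely}.$$

*(c) For robustness with reliability, the conclusion of (a) holds for all $l$, $l_0$ and $\Theta$.*

Under uniform allocation, failure also occurs for sample paths.

**Corollary 4.2:** *Consider (1) with $\Lambda>1$. Let $f$ be a GP sample path with lengthscale $l_0$, and let all samples be independent and uniform on $X$. For distinct $a,x\in X$, the probability that $M^n$ ranks $a$ and $x$ in the same order as $F$ tends to $1/2$.*

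Informally, the data determine an expansion of $f$ up to some degree $m$. The coefficients of $f$ can grow like $\kappa^m$, and averaging over the disturbance damps them by $\rho^m$, where

$$\rho^2=\frac{\Theta^2}{l^2+\Theta^2},\qquad \kappa^2=\max\left\{1,\frac{2l^2}{l_0^2}-1\right\}.\tag{4}$$

The quantities $\rho\kappa-1$ and $\Lambda-1$ have the same sign.

Adaptivity creates two difficulties in making this rigorous. First, rKG must collect informative samples even when $M^n$ is badly wrong. This follows from an inequality that holds for every posterior mean (Lemma B.2). Second, a rule might cancel the growing terms by reacting to the data. This is excluded by placing all quadrature rules it can produce in one convex set, and finding a single objective that defeats the whole set (Lemma C.1).

## 5. Examples

If $l_0\ge\sqrt2\,\Theta$, every model lengthscale is below the threshold. Otherwise the critical lengthscale is

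$$l_{\rm crit}=\left(\frac1{l_0^2}-\frac1{2\Theta^2}\right)^{-1/2}.$$

Table 1 evaluates it for $\Theta=0.1$, one of the disturbance levels used by Le and Branke (2022). Little tolerance remains once the features of $f$ are narrower than the disturbance.

**Table 1.** Critical model lengthscale for $\Theta=0.1$.

| $l_0$ | $l_{\rm crit}$ | Tolerated overestimate |
|---|---|---|
| 0.15 | $\infty$ | any |
| 0.12 | 0.227 | 89% |
| 0.10 | 0.141 | 41% |
| 0.05 | 0.0535 | 7% |

The threshold does not depend on the dimension, the noise variance or the size of $X$. Nor is failure caused by a lack of information. Under (S3), refitting the same data with any $l\le l_0$ restores consistency by Theorem 4.1(a).

These statements are asymptotic. The effective degree under (S2) and (S3) is about $\log n/\log\log n$, so no prediction is made for small budgets.

## 6. Conclusion

For the sampling rules considered, the single number $\Lambda$ separates convergence to the robust optimum from generic failure. Restricting the robustness integral to the feasible region removes this failure.

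Several cases remain open:

- the boundary $\Lambda=1$, and part (b) for sample paths under adaptive sampling;
- exact and fixed-grid rKG for $D\ge2$, which are covered only with the uniform samples of (S3);
- the variant that adds the candidate $y$ to $A_n$, as in the second line of Equation (8) of Le and Branke (2022), which is covered only through (S3) or (S4);
- anisotropic lengthscales, and hyperparameters re-estimated during the run.

## Appendix A. Preliminaries

Rescale inputs and outputs so that $l=\alpha_0=1$. Write $\sigma=\sigma_\epsilon$, $\mathcal H=\mathcal H_1$ with norm $\|\cdot\|$, and $R=\max\{1,\operatorname{diam}X\}$. Bounded functionals on $\mathcal H$ are identified with their representers. For robustness with reliability, set $\rho=0$ in place of (4).

The origin may be placed at any point of $X$. Positive constants $c,C$ may change between lines and depend on fixed parameters. They do not depend on the origin, the data, $n$, $m$ or $k$.

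### A.1. Expansion by degree

The functions $e_\alpha(y)=y^\alpha e^{-|y|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart, Hush, and Scovel 2006). For an entire function $u$, let $u_k$ be $e^{-|y|^2/2}$ times the homogeneous Taylor term of degree $k$ of $e^{z\cdot z/2}u(z)$. On $\mathcal H$ this decomposition is orthogonal. By Cauchy–Schwarz,

$$|u_k(y)|\le\|u_k\|\frac{|y|^ke^{-|y|^2/2}}{\sqrt{k!}},\qquad |u(z)|\le\|u\|e^{|\operatorname{Im}z|^2}\quad(z\in\mathbb C^D).\tag{A1}$$

Let $\mathcal G$ be the set of *slopes* $g_{x,x'}=(P_x-P_{x'})/|x-x'|$, for distinct $x,x'\in X$.

**Lemma A.1:** *(a) For each $r>\rho$, $\|g_k\|\le Cr^k$ for all $g\in\mathcal G$.*

*(b) Let $f\in\mathcal H_{l_0}$, or let $f$ be almost any sample path. For each $\kappa'>\kappa$, $\|f_k\|\le C_f\kappa'^k$. If $\rho\kappa<1$, then $g(f)=\sum_kg(f_k)$ for $g\in\mathcal G$.*

*Proof.* (a) For objective (1), $\rho^{-2}=1+\Theta^{-2}$, so there is $\Theta'>\Theta$ with $1+\Theta'^{-2}>r^{-2}$. The density of $g$ has absolute value at most $\max_{x\in X}|\nabla p(y-x)|\le Ce^{-|y|^2/2\Theta'^2}$. Integrate (A1) against this bound, using $|y|^k/\sqrt{k!}\le r^ke^{|y|^2/2r^2}$. With reliability, (A1) gives $\|g_k\|\le CR^k/\sqrt{k!}$ directly.

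(b) Put $U(z)=e^{z\cdot z/2}f(z)$. Rescaling (A1) gives $|f(z)|^2\le C_fe^{2|\operatorname{Im}z|^2/l_0^2}$, so $|U(z)|^2\le C_fe^{\kappa^2|z|^2}$. By orthogonality of monomials,

$$\sum_k\kappa'^{-2k}\|f_k\|^2=\pi^{-D}\int_{\mathbb C^D}|U(z/\kappa')|^2e^{-|z|^2}\,\mathrm dz<\infty.$$

A sample path is a series in the rescaled basis with independent normal coefficients, and the same bounds hold in expectation. Termwise integration is justified because the proof of (a) bounds the integrals of absolute values. ∎

### A.2. The posterior as a quadrature rule

Let $\phi_y=\Sigma_0(\cdot,y)$ and $B_n=I+\sigma^{-2}\sum_{i\le n}\phi_{x^i}\otimes\phi_{x^i}$. The model's posterior covariance of functionals $g,h$ is $\langle g,B_n^{-1}h\rangle$. The posterior standard deviation of $g$ is therefore

$$s_n(g)=\sup\Big\{g(u):\|u\|^2+\sigma^{-2}\sum_{i\le n}u(x^i)^2\le1\Big\}.\tag{A2}$$

It is non-increasing in $n$. Put $S_n=\sup_{g\in\mathcal G}s_n(g)\le C$.

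The posterior mean satisfies $g(\mu^n)=\sum_i\nu_iY^i$, where $\nu_i=\sigma^{-2}(B_n^{-1}g)(x^i)$. The measure $w=w^{n,g}=\sum_i\nu_i\delta_{x^i}$ has representer $g-B_n^{-1}g$. Expanding $\langle B_n^{-1}g,B_nB_n^{-1}g\rangle$ gives

$$\|g-w\|^2+\sigma^2\sum_i\nu_i^2=s_n(g)^2.\tag{A3}$$

In particular, $\|w\|\le C$ and $\sum_i\nu_i^2\le C$ for $g\in\mathcal G$.

Let $\beta_n=\sigma^{-2}\|B_n^{-1/2}\sum_i\epsilon^i\phi_{x^i}\|$, so that $|\sum_i\nu_i\epsilon^i|\le s_n(g)\beta_n$. Two published results are used.

- For any sampling rule, with probability at least $1-e^{-\tau}$, $\beta_n^2\le\log\det B_n+2\tau$ for all $n$. This is Abbasi-Yadkori's inequality; see Whitehouse, Wu, and Ramdas (2023, Theorem 1).
- For every design in $X$ and $n\ge2$, $\log\det B_n\le C(\log n)^{D+1}$ (Srinivas *et al.* 2010, Theorem 5).

Hence, with probability at least $1-e^{-\tau}$,

$$\sup_{g\in\mathcal G}|g(\mu^n)-w^{n,g}(f)|^2\le S_n^2\{C(\log n)^{D+1}+2\tau\}\quad\text{for all }n\ge2.\tag{A4}$$

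### A.3. Extrapolation

**Lemma A.2:** *Fix a non-degenerate box $V\subset\mathbb R^d$, a compact $K\subset\mathbb C^d$ and $\theta,C_1>0$. Let $Q$ be entire and real on $\mathbb R^d$, with $|Q(z)|\le C_1e^{C_1|z|^2}$. If $E\subset V$ has relative volume at least $\theta$, then for all $m\ge1$,*

$$\sup_K|Q|\le C^m\big(\sup_E|Q|+m!^{-1/2}\big).$$

*Proof.* Cauchy's estimate at radius $\sqrt k$ bounds the Taylor term of degree $k\ge1$ by $C^k/\sqrt{k!}$ on $K\cup V$. The Taylor polynomial $T$ of degree $m$ is thus within $C^m/\sqrt{m!}$ of $Q$ there. The Remez inequality of Brudnyi and Ganzburg (1973) gives $\sup_V|T|\le(4d/\theta)^m\sup_E|T|$. Bernstein's polynomial growth inequality (Ransford 1995), applied in each variable, gives $\sup_K|T|\le C^m\sup_V|T|$. ∎

**Lemma A.3:** *Fix $r\in(\rho,1)$, $\eta\in(0,1/4)$ and $C_1>0$. The following hold for all large $m$ and all $g\in\mathcal G$.*

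*(a) If $\|u\|\le C_1$ and $\sup_X|u|\le m!^{-1/2+\eta}$, then $|g(u)|\le m!^{-\eta/2}+Cr^{(1-4\eta)m}\|u\|$.*

*(b) If $\sup_X|B_t^{-1}g|\le m!^{-1/2+\eta}$, then $s_t(g)\le Cr^{(1-4\eta)m}$.*

*Proof.* (a) By Lemma A.2, $|u|\le C^mm!^{-1/2+\eta}$ on the unit polydisc. For $k\le(1-4\eta)m$, Cauchy's estimate and $k!\le m!^{k/m}$ give

$$\|u_k\|\le C^m\sqrt{k!}\,m!^{-1/2+\eta}\le C^mm!^{-\eta}.$$

These degrees contribute at most $m!^{-\eta/2}$ to $|g(u)|$. Lemma A.1(a) bounds the contribution of the remaining degrees.

(b) Take $u=B_t^{-1}g$. Then $g(u)=s_t(g)^2$, and $\|u\|\le s_t(g)$ by (A3). Part (a) gives $s_t(g)\le m!^{-\eta/4}+Cr^{(1-4\eta)m}$, and the second term dominates. ∎

## Appendix B. Analysis of the sampling rules

**Proposition B.1:** *For each of (S1)–(S4), with or without reliability, there are a constant $C_0$ and integers $m_n=m_n(x^1,\dots,x^n)$, $n\ge2$, with the following properties.*

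- *(R1) $1\le m_n\le n$ and $m_{n+1}\le\max\{m_n+1,C_0\}$.*
- *(R2) $\|w^{n,g}_k\|\le C_0^k\sqrt{m_n!/k!}$ for all $k\ge m_n$, all $g\in\mathcal G$ and every choice of origin in $X$.*
- *(R3) For each objective, almost surely $m_n\to\infty$, $\limsup_nS_n^{1/m_n}\le\rho$ and $S_n^2(\log n)^{D+1}\to0$.*

### B.1. Two inequalities valid for all data

**Lemma B.2:** *Let $A\subset X$ be compact with at least two points, let $M$ be continuous on $A$, and let $L>0$. For continuous $s$, put $\Psi(s)=\mathbb E\max_A(M+Zs)-\max_AM$. There are distinct $x_0,x_1\in A$ such that $\Psi(s')>\Psi(s)$ whenever $s$ is $L$-Lipschitz and*

$$|s'(x_1)-s'(x_0)|\ge10L|x_1-x_0|.$$

*Proof.* Let $x_0$ maximize $M$. Put $\Delta(x)=M(x_0)-M(x)$ and

$$H(z)=\max_{x\in A}\{zL|x-x_0|-\Delta(x)\},\qquad z\ge0.$$

The function $H$ is continuous, grows linearly and is positive for large $z$. Hence $e^{-z^2/4}H(z)$ has a positive maximum $H^*$, attained at some $z_0$. Let $x_1$ attain $H(z_0)$; then $x_1\ne x_0$.

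Subtracting $s(x_0)$ from $s$ does not change $\Psi(s)$. Therefore

$$\Psi(s)\le\mathbb EH(|Z|)\le H^*\,\mathbb Ee^{Z^2/4}=\sqrt2H^*.$$

For $s'$, retain only $x_0$ and $x_1$ in the maximum. By symmetry of $Z$,

$$\Psi(s')\ge\mathbb E\big(10ZL|x_1-x_0|-\Delta(x_1)\big)_+\ge5H(z_0)\,\mathbb P(Z\ge z_0/2).$$

The inequality $(u+v)^2/2\le u^2+v^2$ gives $\mathbb P(Z\ge u)\ge e^{-u^2}/\sqrt8$. Thus $\Psi(s')\ge5H^*/\sqrt8>\sqrt2H^*$. ∎

Let $L_t$ be the Lipschitz constant of $\tilde\Sigma^t(\cdot,x^{t+1})$ on $X$. Suppose that $x^{t+1}$ maximizes (2), and let $L>0$ satisfy $L\ge L_t$. Since $\Sigma^t(y,y)\le1$, Lemma B.2 provides distinct $x,x'\in A_t$ with

$$\sup_X|B_t^{-1}g_{x,x'}|\le10\sqrt{1+\sigma^2}\,L.\tag{B1}$$

**Lemma B.3:** *For every sequence of samples, $\sum_tL_t^2\le C$.*

*Proof.* Put $\zeta^t=B_t^{-1}\phi_y/\sqrt{\Sigma^t(y,y)+\sigma^2}$ with $y=x^{t+1}$. Then $B_t^{-1}-B_{t+1}^{-1}=\zeta^t\otimes\zeta^t$, so $\sum_t\langle\zeta^t,e_\alpha\rangle^2\le1$ and $\sum_t\|\zeta^t_k\|^2\le(k+1)^D$. For $r\in(\rho,1)$,

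$$L_t=\sup_{g\in\mathcal G}|g(\zeta^t)|\le C\sum_kr^k\|\zeta^t_k\|.$$

Minkowski's inequality gives $(\sum_tL_t^2)^{1/2}\le C\sum_kr^k(k+1)^{D/2}<\infty$. ∎

### B.2. Proof of Proposition B.1 for (S2) and (S3)

Let $m=m_n$ be the least integer with $m!\ge n$. Then $m\sim\log n/\log\log n$, $m!=n^{1+o(1)}$ and $C^m=n^{o(1)}$. Property (R1) is immediate. Property (R2) follows from (A1) and $\sum_i|\nu_i|\le C\sqrt n$.

For (R3), fix $r\in(\rho,1)$ and $\eta\in(0,1/4)$, and define

$$Q_t(x,x',y)=(P_x-P_{x'})\Sigma^t(\cdot,y).$$

This function is entire and satisfies the growth condition of Lemma A.2 uniformly in $t$. Indeed, $|\Sigma^t(v,y)|\le e^{|\operatorname{Im}y|^2}$ for real $v$, and $\int|p(v-x)|\,\mathrm dv=e^{|\operatorname{Im}x|^2/2\Theta^2}$.

Put $\varepsilon_n=n^{-1/2+\eta/2}$. Take $\theta=2^{-D}n_X^{-2}$ under (S2) and $\theta=1/2$ under (S3). Call $t<n$ *good* if $\{|Q_t|\le\varepsilon_n\}$ has relative volume at least $\theta$ in $X^3$.

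If $t$ is good, Lemma A.2 bounds $|Q_t|$ by $C^m\varepsilon_n$ on a complex neighbourhood of $X^3$. Cauchy's estimate gives a bound of the same form for its derivatives on $X^3$. Since $Q_t(x,x,y)=0$, for large $n$,

$$\sup_X|B_t^{-1}g|\le C^m\varepsilon_n\le m!^{-1/2+\eta}\quad\text{for all }g\in\mathcal G.$$

Lemma A.3(b) now gives $S_n\le S_t\le Cr^{(1-4\eta)m}$.

It remains to find a good time. Call $t$ a *trial* if $x^{t+1}$ is an rKG sample under (S2), or a uniform sample under (S3). At a trial that is not good, $L_t\ge c\varepsilon_n$ with conditional probability at least $1/2$, for the following reasons.

- Under (S2), the pairs $(x,x')$ with $\sup_y|Q_t|\le\varepsilon_n$ form a symmetric set of relative volume less than $\theta$. Each pair of points of $A_t$ has density at most $2^D$ relative to the uniform distribution. With probability at least $1/2$, no pair lies in that set, and (B1) forces $L_t\ge c\varepsilon_n$.
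- Under (S3), with probability at least $1/2$ the new sample $y$ satisfies $\sup_{x,x'}|Q_t(x,x',y)|>\varepsilon_n$. This again gives $L_t\ge c\varepsilon_n$.

Count a trial as a success if it is good or if $L_t\ge c\varepsilon_n$. There are $n^{1-o(1)}$ trials. If none is good, Lemma B.3 permits at most $Cn^{1-\eta}$ successes. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-n^{1-o(1)})$.

By Borel–Cantelli, a good time exists for all large $n$. Letting $r\downarrow\rho$ and $\eta\downarrow0$ along sequences gives $\limsup S_n^{1/m_n}\le\rho$. The last assertion of (R3) follows because $m_n/\log\log n\to\infty$. ∎

### B.3. Proof of Proposition B.1 for (S1) and (S4)

Here $D=1$. Put $|h|_n^2=\sum_{i\le n}h(x^i)^2$. Let $\omega_k$ minimize $|\cdot|_n$ among monic polynomials of degree $k$, and let $d_k=|\omega_k|_n$. Its zeros can be taken in $X$, since projecting a zero onto $X$ increases no factor. By minimality, $\omega_k$ is orthogonal to polynomials of lower degree for the form associated with $|\cdot|_n$.

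Define $m=m_n$ as the least $k$ with $d_k^2\le k!$. It does not depend on the origin.

*Property (R1).* Since $d_0^2=n$ and $d_n=0$, one has $1\le m\le n$. For $k>m$, the polynomial $\omega_m(y)(y-x^{n+1})^{k-m}$ has squared norm at most $R^{2(k-m)}m!$ on the enlarged design. This is at most $k!$ for $k=m+1$ if $m+1\ge R^2$, and for some bounded $k$ otherwise.

*Property (R2).* For $k\ge m$, divide

$$y^k=\omega_mq_k+T_k,\qquad\deg T_k<m.\tag{B2}$$

The coefficients of $q_k$ are complete homogeneous symmetric polynomials in the zeros of $\omega_m$, so each is at most $(2R)^k$ in absolute value. Hence the absolute coefficients of $q_k$ and $T_k$ sum to at most $C^k$. Therefore

$$\sqrt{k!}\,|w(e_k)|\le\Big(\sum_i\nu_i^2\Big)^{1/2}|\omega_mq_k|_n+\|w\|\,\|e^{-y^2/2}T_k\|\le C^k\sqrt{m!}.$$

*Upper bound on $S_n$.* Let $u$ satisfy the constraint in (A2). Its coefficients in the basis $(e_k)$ are at most one in absolute value. Applying (B2) termwise gives

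$$e^{y^2/2}u=\omega_mq+T,\qquad\deg T<m,\qquad\sup_X|q|\le C^m/\sqrt{m!}.$$

Since $|u|_n\le\sigma$ and $d_m\le\sqrt{m!}$, it follows that $|T|_n\le C^m$.

Multiplication by $y$ shows that $d_{j+1}\le Rd_j$. Hence $d_j\ge R^{-m}\sqrt{(m-1)!}$ for $j<m$. The coefficient of $\omega_j$ in the orthogonal expansion of $T$ is thus at most $|T|_n/d_j\le C^m/\sqrt{m!}$ in absolute value. As $|\omega_j|\le R^j$ on $X$, this gives $\sup_X|u|\le C^m/\sqrt{m!}$. By Lemma A.3(a), for any $r\in(\rho,1)$ and $\eta\in(0,1/4)$,

$$S_n\le Cr^{(1-4\eta)m_n}\quad\text{whenever }m_n\text{ is large}.\tag{B3}$$

*Lower bound for each slope.* Up to sign, $g=g_{\bar x+h,\bar x-h}$ with $h>0$. Its density on the integration domain is

$$p(y-\bar x)\,e^{-h^2/2\Theta^2}\,\frac{\sinh(h(y-\bar x)/\Theta^2)}{h}.$$

Take $u=e^{-y^2/2}(y-\bar x)\omega_m^2$. The integrand of $g(u)$ is non-negative, so

$$g(u)\ge c\int_X\big((y-\bar x)\omega_m(y)\big)^2\,\mathrm dy\ge C^{-m}.$$

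The last step uses the minimal $L^2$ norm of a monic polynomial, attained by a Legendre polynomial. Also $\|u\|^2+\sigma^{-2}|u|_n^2\le C^m(2m+1)!$. By (A2),

$$s_n(g)\ge C^{-m_n}\big/\sqrt{(2m_n+1)!}\quad\text{for all }g\in\mathcal G.\tag{B4}$$

*Property (R3).* Under (S4), $S_n=o(1/\log n)$, because a slope is, up to sign, an average of derivatives. Then (B4) forces $m_n\to\infty$, and (B3) completes (R3).

Under (S1), Lemma B.3 provides $t\in[n/2,n)$ with $L_t\le Cn^{-1/2}$. Apply (B1), and then Lemma A.3(b) with $\eta=1/8$ and the least integer whose factorial is at least $n$. This gives some $g\in\mathcal G$ with

$$s_n(g)\le\exp(-c\log n/\log\log n).$$

By (B4), $m_n\ge\sqrt{\log n}$ for large $n$. Together with (B3), this proves (R3). ∎

## Appendix C. Proofs of the main results

Put $m'=m+\lceil m/\sqrt{\log m}\rceil$, so that $m'=m+o(m)$. Suppose that

$$\|w_k\|\le C_0^k\sqrt{m!/k!}\quad\text{for all }k\ge m.\tag{C1}$$

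Then for each $K\ge1$, uniformly over such $w$,

$$\sum_{k>m'}K^k\|w_k\|\to0\quad\text{as }m\to\infty.\tag{C2}$$

Indeed, for $k>m'$ one has $m!/k!\le m^{-(k-m)}$ and $k\le(1+\sqrt{\log m})(k-m)$. Each term is therefore at most $e^{-(k-m)}$ for large $m$.

### C.1. Proof of Theorem 4.1(a) and (c)

In both cases $\rho\kappa<1$. Choose $r>\rho$ and $\kappa'>\kappa$ with $r\kappa'<1$, and write $m=m_n$. Almost surely, $S_n\le r^m$ for large $n$. By Lemma A.1, (A3) and (C2), uniformly over $g\in\mathcal G$ and $w=w^{n,g}$,

$$\begin{aligned}|g(f)-w(f)|&\le S_n\sum_{k\le m'}\|f_k\|+\sum_{k>m'}(\|g_k\|+\|w_k\|)\|f_k\|\\&\le C_f\big(r^m\kappa'^{m'}+(r\kappa')^{m'}\big)+o(1)\longrightarrow0.\end{aligned}$$

Almost surely, (A4) holds for some finite $\tau$, and its right side tends to zero by (R3). Since $x_r^n$ maximizes $M^n$,

$$\mathrm{OC}(x_r^n)\le R\sup_{g\in\mathcal G}|g(f)-g(\mu^n)|\longrightarrow0.\qquad∎$$

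### C.2. One objective that defeats all designs of a given degree

From now on, objective (1) is used and $\rho\kappa>1$. In particular, $l_0<1$. Fix $a\in X$ and $b>0$ such that some $x\in X$ has $|x-a|\ge b$, and place the origin at $a$. Let $\Gamma$ be the convex hull of $\{g_{0,x}:x\in X,\ |x|\ge b\}$.

Let $\mathcal W_m(\eta)$ be the set of finitely supported signed measures $w$ on $X$ that satisfy (C1) and

$$\|w-g\|\le\rho^me^{\eta m}\quad\text{for some }g\in\Gamma.$$

This set is convex and does not depend on the data. Write $\|\cdot\|_*$ for the dual norm of $\mathcal H_{l_0}$.

**Lemma C.1:** *There is $\eta>0$ such that, for every large $m$, some unit vector $h_m\in\mathcal H_{l_0}$ satisfies $w(h_m)\ge e^{\eta m}$ for all $w\in\mathcal W_m(\eta)$.*

The middle of the proof follows the classical Ostrowski–Walsh argument that overconvergence forces gaps in a power series (see Walsh 1969).

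*Proof.* It suffices to show that, for some $\eta>0$ and all large $m$, $\|w\|_*\ge e^{\eta m}$ on $\mathcal W_m(\eta)$. The point of least norm in the closure of this convex set, once normalized, then gives $h_m$. If the set is empty, there is nothing to prove.

Suppose this fails for every $\eta>0$. Along a sequence $m\to\infty$, there are then $g\in\Gamma$ and $w$ satisfying (C1) with

$$\|w-g\|\le\rho^me^{o(m)},\qquad\|w\|_*\le e^{o(m)}.$$

*Step 1: test functions.* The function $\psi_j(y)=(-|y|^2/2)^je^{-|y|^2/2}/j!$ has degree $2j$. Expansion in the basis gives

$$\|\psi_j\|^2=\chi_j:=\frac{(D/2)(D/2+1)\cdots(D/2+j-1)}{j!},$$

with $\chi_0=1$ and $1/(2j)\le\chi_j\le(j+1)^D$ for $j\ge1$. Hence $e^{-(1+s)|y|^2/2}=\sum_js^j\psi_j$ has squared norm $(1-s^2)^{-D/2}$ for $|s|<1$. After rescaling by $l_0$, this shows that

$$v_t(y)=e^{-(1+t/\rho^2)|y|^2/2}=\sum_j\rho^{-2j}t^j\psi_j(y)$$

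is bounded in $\mathcal H_{l_0}$ for $t$ in a fixed interval $[t_1,t_2]$, where $1<t_1<t_2<\rho^2\kappa^2$.

*Step 2: some high moment of $g$ must be small.* Put $\lambda_j=\rho^{-2j}w(\psi_j)$, $N=\lceil m'/2\rceil$ and $\Phi(t)=\sum_{j\le N}\lambda_jt^j$. Uniformly for $j\le N$,

$$|\lambda_j-\rho^{-2j}g(\psi_j)|\le\rho^{m-2j}e^{o(m)}.\tag{C3}$$

Lemma A.1(a), with $r$ arbitrarily close to $\rho$, then gives $\max_{j\le N}|\lambda_j|\le e^{o(m)}$. On $[t_1,t_2]$, (C2) gives $|\Phi(t)|\le|w(v_t)|+o(1)\le e^{o(m)}$.

The reversed polynomial $\Phi^*(z)=z^N\Phi(1/z)$ therefore has modulus at most $e^{o(m)}$ on the unit disc, and at most $t_1^{-N}e^{o(m)}$ on the segment $[1/t_2,1/t_1]$. The harmonic measure of this segment in the slit disc, taken as one on the segment, is bounded below on $|z|\le1/2$. The two-constants theorem (Ransford 1995) bounds $\log|\Phi^*|$ by the average of the two logarithmic bounds, weighted by harmonic measure. Hence there is $\gamma\in(0,1/4)$ with

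$$|\Phi^*(z)|\le e^{-\gamma m}\quad\text{for }|z|\le1/2\text{ and large }m.$$

Take $j=N-\lfloor\gamma m\rfloor\ge m/4$. Cauchy's estimate gives $|\lambda_j|\le(2/e)^{\gamma m}$, and the right side of (C3) is $\rho^{2\gamma m}e^{o(m)}$. Consequently

$$\rho^{-2j}g(\psi_j)\to0.\tag{C4}$$

*Step 3: no high moment is small.* By symmetry,

$$(-1)^jP_x\psi_j=e^{-|x|^2/2\Theta^2}\int|\psi_j(y)|\,p(y)\cosh(x\cdot y/\Theta^2)\,\mathrm dy.$$

The radial Gaussian moments are

$$\int|\psi_j|p=(\rho/\Theta)^D\chi_j\rho^{2j},\qquad\int|y|^2|\psi_j|p=(2j+D)\rho^2\int|\psi_j|p.$$

Use $\cosh s\ge s^2/2$ and rotational symmetry. For $b\le|x|\le R$, this gives $(-1)^jP_x\psi_j\ge cj\chi_j\rho^{2j}$, whereas $(-1)^jP_0\psi_j\le\chi_j\rho^{2j}$. For large $j$, it follows that

$$(-1)^{j+1}g_{0,x}(\psi_j)\ge c\rho^{2j}.$$

This inequality passes to convex combinations, so it holds throughout $\Gamma$. It contradicts (C4). ∎

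### C.3. Proof of Theorem 4.1(b)

Take $a$, $b$, $\eta$ and $h_m$ as above. For $n_0\ge2$, let $E_{n_0}$ be the event that, for all $n\ge n_0$,

$$S_n\le(\rho e^\eta)^{m_n},\qquad S_n^2(\log n)^{D+1}\le1,\qquad|x_r^n-a|\ge b.\tag{C5}$$

Let $\mathbb P_f$ denote the law of a run on objective $f$, and put

$$O_{n_0}=\{f\in\mathcal H_{l_0}:\mathbb P_f(E_{n_0})<1/n_0\}.$$

*The set $O_{n_0}$ is open.* The Kullback–Leibler divergence between the laws of the first $n$ iterations under $f$ and $\tilde f$ is at most $n\sup_X|f-\tilde f|^2/2\sigma^2$. Probabilities of finite-horizon events are thus continuous in $f$. The event $E_{n_0}$ is a decreasing intersection of such events, so its probability is upper semicontinuous.

*The set $O_{n_0}$ is dense.* Since $l_0<1$, $\mathcal H$ is a subspace of $\mathcal H_{l_0}$. It is dense, because it contains all real $L^2$ functions with compactly supported Fourier transform. Fix $f^0\in\mathcal H$, take $m>\max\{n_0,C_0\}$ large, and run the algorithm on

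$$f=f^0+e^{-\eta m/2}h_m.$$

By (R1) and (R3), there is almost surely a first $n$ with $m_n\ge m$. It satisfies $m_n=m$ and $n>n_0$.

On $E_{n_0}$, (R2) and (A3) place $w^{n,g}$ in $\mathcal W_m(\eta)$ for every $g=g_{a,x}$ with $|x-a|\ge b$. If also (A4) holds with $\tau=m$, then for all these $x$,

$$\frac{M^n(a)-M^n(x)}{|x-a|}\ge e^{\eta m/2}-C\|f^0\|-C\sqrt m>0$$

once $m$ is large. This contradicts $|x_r^n-a|\ge b$. Hence $\mathbb P_f(E_{n_0})\le e^{-m}$. Since $f\to f^0$ as $m\to\infty$, density follows.

*Conclusion.* Intersect the sets $O_{n_0}$ over all $n_0$, all $a$ in a countable dense subset of $X$ and all small rational $b>0$, and remove $f=0$. By Baire's theorem, the result is a dense $G_\delta$ set.

The events $E_{n_0}$ increase with $n_0$, so for $f$ in this set they all have probability zero. By (R3), the first two conditions in (C5) eventually hold almost surely. The third must therefore fail infinitely often, for each chosen $a$ and $b$. Thus every point of $X$ is an accumulation point of $(x_r^n)$.

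Finally, $F=f*p$ is analytic, square integrable and non-zero, so it is not constant on $X$. Its continuity gives the stated value of the upper limit. ∎

### C.4. Proof of Corollary 4.2

Take $b=|x-a|$, $g=g_{a,x}$ and $w^n=w^{n,g}$, and condition on the design. By Proposition B.1 and Lemma C.1, $\|w^n\|_*\to\infty$ almost surely. On the other hand, $w^n(u)$ stays bounded for each $u$ in the dense subspace $\mathcal H$. Hence $w^n/\|w^n\|_*\to0$ weakly in the dual of $\mathcal H_{l_0}$.

Given the design, $g(f)$ and $g(\mu^n)$ are centred and jointly normal. Their correlation has absolute value at most

$$\frac{|\langle g,w^n\rangle_*|}{\|g\|_*\|w^n\|_*}\longrightarrow0.$$

The conditional probability that their signs agree therefore tends to $1/2$. Dominated convergence completes the proof. ∎

## References

Bect, J., F. Bachoc, and D. Ginsbourger. 2019. "A Supermartingale Approach to Gaussian Process Based Sequential Design of Experiments." *Bernoulli* 25: 2883–2919.

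Berkenkamp, F., A. P. Schoellig, and A. Krause. 2019. "No-Regret Bayesian Optimization with Unknown Hyperparameters." *Journal of Machine Learning Research* 20: 1–24.

Brudnyi, Yu. A., and M. I. Ganzburg. 1973. "On an Extremal Problem for Polynomials in $n$ Variables." *Mathematics of the USSR-Izvestiya* 7: 345–356.

Buckingham, J. M., I. Couckuyt, and J. Branke. 2024. "Bayesian Optimization for Non-Convex Two-Stage Stochastic Optimization Problems." arXiv:2408.17387.

Demanet, L., and A. Townsend. 2019. "Stable Extrapolation of Analytic Functions." *Foundations of Computational Mathematics* 19: 297–331.

Kanagawa, M., B. K. Sriperumbudur, and K. Fukumizu. 2020. "Convergence Analysis of Deterministic Kernel-Based Quadrature Rules in Misspecified Settings." *Foundations of Computational Mathematics* 20: 155–194.

Karvonen, T., and C. J. Oates. 2026. "Why Not to Use the Gaussian Kernel." arXiv:2608.26974.

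Kuo, F. Y., and H. Woźniakowski. 2012. "Gauss–Hermite Quadratures for Functions from Hilbert Spaces with Gaussian Reproducing Kernels." *BIT Numerical Mathematics* 52: 425–436.

Le, H. P., and J. Branke. 2022. "Using the Knowledge Gradient Acquisition Function in Bayesian Optimization When Searching for Robust Solutions." *Engineering Optimization*. doi:10.1080/0305215X.2022.2145604.

Margraf, V., J. Hanselle, V. Bengs, S. Lebedeva, E. Hüllermeier, and M. Wever. 2026. "Bayesian Optimization of CVaR with Unknown Hyperparameters." arXiv:2610.18306.

Pearce, M., and J. Branke. 2017. "Bayesian Simulation Optimisation with Input Uncertainty." In *Proceedings of the 2017 Winter Simulation Conference*, 2268–2278.

Ransford, T. 1995. *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.

Srinivas, N., A. Krause, S. Kakade, and M. Seeger. 2010. "Gaussian Process Optimization in the Bandit Setting: No Regret and Experimental Design." In *Proceedings of the 27th International Conference on Machine Learning*, 1015–1022.

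Steinwart, I., D. Hush, and C. Scovel. 2006. "An Explicit Description of the Reproducing Kernel Hilbert Spaces of Gaussian RBF Kernels." *IEEE Transactions on Information Theory* 52: 4635–4643.

Toscano-Palmerin, S., and P. Frazier. 2018. "Bayesian Optimization with Expensive Integrands." arXiv:1803.08661.

Ungredda, J., M. Pearce, and J. Branke. 2022. "Efficient Computation of the Knowledge Gradient for Bayesian Optimization." arXiv:2209.15367.

Walsh, J. L. 1969. *Interpolation and Approximation by Rational Functions in the Complex Domain*. 5th ed. Providence, RI: American Mathematical Society.

Whitehouse, J., Z. S. Wu, and A. Ramdas. 2023. "On the Sublinear Regret of GP-UCB." arXiv:2307.07539.

Wynne, G., F.-X. Briol, and M. Girolami. 2021. "Convergence Guarantees for Gaussian Process Means with Misspecified Likelihoods and Smoothness." *Journal of Machine Learning Research* 22. arXiv:2001.10818.

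Yarotsky, D. 2013a. "Examples of Inconsistency in Optimization by Expected Improvement." *Journal of Global Optimization* 56: 1773–1790.

Yarotsky, D. 2013b. "Univariate Interpolation by Exponential Functions and Gaussian RBFs for Generic Sets of Nodes." *Journal of Approximation Theory* 166: 163–175.
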